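# Doubly Logarithmic Bounded Mean-Delay Throughput in Aloha with Poisson Arrivals and Fixed Initial Transmission Probability Below One

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decoupling approximation predicts that a large Aloha network with exponential backoff has bounded mean delay up to a constant offered load, the safe-bounded-mean-delay (SBMD) throughput. This paper studies that quantity in the real system, with no approximation. We consider $N$ buffered nodes with equal-rate Poisson arrivals, a fixed backoff factor $r>1$, and a fixed initial transmission probability $1/r_0<1$. For large $N$, we prove that the mean delay is bounded and no node starves when the offered load is at most $(\ln\ln N)^{-C_1}$.Both properties fail when it is at least $C_2\ln\ln\ln N/\ln\ln N$. The SBMD throughput is therefore $(\ln\ln N)^{-\Theta(1)}$: it tends to zero, but only doubly logarithmically. The exact exponent and the case $r_0=1$ are left open.**

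## 1. Introduction

A random-access network can clear its offered load and still keep packets waiting for an infinite mean time. Liew, Zhang and Chen [1] asked how much load slotted Aloha with exponential backoff can carry before this happens, and before nodes starve. They answered the question for a proxy system in which every transmission collides with the same probability. As $N\to\infty$, their SBMD throughput is $0.2158$ for $r=2$ and $0.3545$ for the best $r$, whatever the initial transmission probability.

This paper treats the real system. With Poisson arrivals, fixed $r>1$ and $r_0>1$, and large $N$, it makes two contributions:

1. We prove bounded mean delay and non-starvation at all loads up to $(\ln\ln N)^{-C_1}$.

2. We prove that both fail at all loads above $C_2\ln\ln\ln N/\ln\ln N$.

Contribution 1 is the main one. Within a polynomial time a packet makes $O(\ln N)$ attempts, so counting attempts controls the channel only at loads of roughly $1/\ln N$. Well above that level, a temporary jam can be sustained by new arrivals, and even polynomially rare events may be enough to start one. Long queues are the dangerous source of such events, since their nodes return to the first backoff stage after each success. We show that long queues that are released slowly enough do not start a jam, whatever the mixture of their lengths.

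For contribution 2, we show that at slightly higher loads the Poisson fluctuations themselves start jams. A second-moment balance then shows that these jams are incompatible with non-starvation.

**Related Work**

The analyses in [1]–[3] rely on decoupling. For the real system with $r=2$ and $r_0=1$, positive recurrence was proved at load $N^{-O(\log N)}$ in [4], and at load $N^{-0.75-\eta}$, for any $\eta>0$, in [5]. Ref. [6] proved instability of that protocol above $0.567+1/(4N-2)$, and stability of superlinear polynomial backoff at every load below one. For $r_0>1$, refs. [7] and [8] study recurrence of the saturated chain, and [7] also gives a recurrence condition for queues. Neither bounds the mean queuing delay.

With an infinite population, Aldous [9] proved that binary exponential backoff is unstable at every load. Goldberg and Lapinskas [10] extended this to all backoff protocols. The jam in Section 5 is a quantitative version of Aldous's construction. Lyapunov functions that combine queue lengths and windows, as in Section 3, appear in [5] and [6]. Section 4 uses Lindley recursions and an instance of Siegmund duality [11].

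Section 2 gives the model and the theorem. Section 3 proves the delay bound, assuming one estimate on long queues that is proved in Section 4. Section 5 proves the converse, and Section 6 concludes.

## 2. System Model and Main Result

### 2.1 System Model

Fix $r>1$ and $r_0>1$, and let $w_j=r_0r^j$. Node $i$ holds $Q_i$ packets in an infinite buffer. If its head-of-line (HOL) packet has collided $j$ times, the node is at *stage* $j$ and has *window* $W_i=w_j$. An empty node has $W_i=0$.

In each slot, the nonempty nodes transmit independently with probabilities $1/W_i$. A lone transmission succeeds, and the node's next packet starts at stage 0. If several nodes transmit, each moves up one stage. At the end of the slot, each node receives an independent Poisson number of packets with mean $S_o/N$, where $S_o>0$ is the offered load. This Markov chain is irreducible and aperiodic on the states reachable from the empty state.

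Sums and products involving reciprocal windows range over nonempty nodes. The attempt rate and the idle probability are
$$G=\sum_i1/W_i,\qquad y=\prod_i(1-1/W_i).$$
Let $c_i$ be the probability that a node other than $i$ transmits. The success probability of node $i$ is $s_i=(1-c_i)/W_i$. Then
$$c_i=1-y-s_i\le\min(1,G),\quad 1-c_i\le e^{1-G},\quad s_i\le\frac y{r_0-1},\quad \sum_is_i\ge Ge^{-CG}.\tag{1}$$
Throughout, $C$ denotes constants that depend only on $r$ and $r_0$, and $N$ is large. We write $S(t)$ for the number of successes in the first $t$ slots. We will also use the identity
$$\frac wW\left[(1-c)\Big(\frac1w-\frac1{w+W}\Big)+c\Big(\frac1{w+rW}-\frac1{w+W}\Big)\right]=\frac1{w+W}-\frac c{w/r+W}.\tag{2}$$

### 2.2 Main Result

The network has *bounded mean delay* if it is positive recurrent and its stationary mean queuing delay is finite. By Little's law, the second condition means $E[Q_i]<\infty$. Following [1], the network is *non-starved* if it is positive recurrent and the HOL service time $X$ has $E[X^2]<\infty$.

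In steady state,
$$E[Q_i]\ge\Big(\frac{S_o}N\Big)^2\frac{E[X(X-1)]}2,\qquad E[W_i]\le\frac{S_o}N\,\frac{E[X(X+1)]}2.\tag{3}$$
The first inequality counts the arrivals at a node during a service there, which do not affect that service. The second holds because the residual service time has conditional mean at least $W_i$. Thus bounded mean delay implies non-starvation, which in turn implies $E[W_i]<\infty$.

**Theorem.** *Fix $r>1$ and $r_0>1$, and write $K=\ln\ln N$. There are constants $C_1,C_2,N_0$ such that, for $N\ge N_0$:*

*(a) If $S_o\le K^{-C_1}$, the network has bounded mean delay and is non-starved. Its mean backlog is at most $N^6$.*

*(b) If $S_o\ge C_2\ln K/K$, the network has neither property.*

## 3. Delay Analysis

This section proves part (a), using the division into global, local and coupling steps from [1]. Set
$$\rho=\frac{r-1}{20r^2},\qquad \epsilon=\frac\rho{100},\qquad \alpha=\frac{40}\epsilon,\qquad \delta=K^{-2\alpha^2},\qquad T=N^3.$$
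In Sections 3 and 4 we assume $S_o\le\delta^5$, so that $C_1=10\alpha^2$.

### 3.1 Global Analysis

We will show that, from every initial state,
$$E\sum_{t<T}\min(1,G(t))\le\delta^{-3}E[S(T)]+\delta T.\tag{4}$$
In words, the channel can be busy for a large part of the time only if it also delivers many packets.

For real $\ell\ge1$, define
$$H(\ell)=\sum_i\frac{\min(Q_i,\ell)}{\ell+W_i}.$$
This measures the rate at which stored packets can come into contention on time scale $\ell$. The function $H$ is continuous, $H(1)\le G$, and $H(\ell)/\ell$ is nonincreasing. The following estimate is proved in Section 4.

**Observation 1:** Let $t_1\le T$. If initially $G\le\delta^2$ and $H\le11\delta$ on $[1,t_1]$, then
$$E\sum_{t<t_1}G(t)\le K^8E[S(t_1)]+3\delta^2t_1.$$

**Observation 2:** Suppose that initially $G\le\delta^2$, that $L$ is the least solution of $H(L)=\delta$, and that $t_1=\lceil10L\rceil\le T$. Then $E[S(t_1)]\ge\delta^2t_1/K^8$.

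*Proof.* Suppose not. Since $t_1\le11L$, Observation 1 gives $E\sum_{t<t_1}G(t)\le4\delta^2t_1$.

Start a counter $m_i$ at $\min(Q_i(0),L)$, and replace it by $(m_i-1)^+$ at each success of node $i$. Let $\Pi_t=\sum_im_i/(L+W_i)$, so that $\Pi_0=\delta$. After a success, the term of node $i$ is at least $(m_i-1-r_0)/L$, with $m_i$ the old counter. By (2),
$$L\,E[\Pi_{t+1}-\Pi_t\mid\text{past}]\ge\Pi_t\big(1-r\min(1,G)\big)-(1+r_0)\sum_is_i.$$

For $t\le t_1$ we have
$$\Pi_t\le\bar\Pi=\delta+\sum_i\frac{m_i(0)}L\,\mathbf 1\{i\text{ transmits before }t_1\}.$$
For the initially nonempty nodes, these indicators are independent, with means at most $12L/(L+W_i(0))$. Hence $E[\bar\Pi]\le13\delta$ and $E[\bar\Pi^2]\le C\delta$. By Cauchy–Schwarz,
$$E\sum_{t<t_1}\Pi_t\min(1,G(t))\le C\delta^{3/2}L.$$
Summing the drift gives $E[\Pi_t]\ge\delta/2+L^{-1}\sum_{s<t}E[\Pi_s]$. Therefore $E[\Pi_{t_1}]\ge(\delta/2)(1+1/L)^{10L}\ge2^9\delta$, a contradiction. ∎

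**Observation 3:** There is a constant $G_*$ such that, from every state and for every stopping time $\sigma\le T$,
$$E[\sigma]\le C\,E\big[\#\{t<\sigma:G(t)<G_*\}\big]+CN\sqrt T.$$

*Proof.* Put $\psi_\ell(W)=\sqrt We^{-\ell/W}$, with $\psi_\ell(0)=0$, and define
$$\Psi=\min_{\ell\ge0}\Big[\ell+\sum_i\psi_\ell(W_i)\Big],\qquad f(\ell)=\sum_i\frac{\psi_\ell(W_i)}{W_i}.$$
The bracket is convex in $\ell$, with derivative $1-f(\ell)$. Each term of $f$ is at most one, and $f(0)\ge G$. Starting a new HOL packet cannot decrease $\Psi$.

Let $\ell_-$ be the least $\ell\ge0$ with $f(\ell)\le2$. Removing any one node leaves a minimizer that is at least $\ell_-$. A success of node $i$ therefore lowers $\Psi$ by at most $\psi_{\ell_-}(W_i)$. The expected loss is at most $2\max_i(1-c_i)$.

Collisions cannot decrease $\Psi$, because $\psi_\ell(rW)\ge\sqrt r\,\psi_\ell(W)$. When $G\ge1$, define $\ell_+$ by $f(\ell_+)=r^{-1/2}$. Multiplying the colliding nodes' terms by $\sqrt r$ leaves a minimizer that is at most $\ell_+$. Each colliding node thus adds at least $(\sqrt r-1)\psi_{\ell_+}(W_i)$. The expected gain is at least $(1-r^{-1/2})\min_ic_i$.

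By (1), the drift of $\Psi$ is always at least $-2$, and exceeds a positive constant when $G$ exceeds a suitable $G_*$. Finally, $0\le\partial_W\psi_\ell\le W^{-1/2}$ gives
$$\Psi(\sigma)-\Psi(0)\le2\sum_i\sqrt{(W_i(\sigma)-W_i(0))^+}.$$
Collisions raise a window by at most $r-1$ per slot in expectation. The right side therefore has mean at most $2N\sqrt{r_0+(r-1)T}$. Summing the drift up to $\sigma$ proves the claim. ∎

To obtain (4), divide time into episodes. At an episode boundary $t<T$, proceed as follows.

- If $G>\delta^2$, take an episode of one slot.
- If $G\le\delta^2$, $L$ exists, and $\lceil10L\rceil\le T-t$, take an episode of that length.
- Otherwise stop, and set $\sigma=t$.

Set $\sigma=T$ if we reach $T$.

By (1), a one-slot episode with $G<G_*$ contains a success with probability at least $\delta^2/C$. The longer episodes are covered by Observation 2. Observation 3 then gives
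$$E[\sigma]\le CK^8\delta^{-2}E[S(T)]+CN\sqrt T.$$
If $\sigma<T$, Observation 1 applies to the remaining $T-\sigma$ slots. Adding the two bounds proves (4).

### 3.2 Local Analysis

Let $A=N\delta^{-4}$ and $Z_i=W_i+AQ_i$. A success lowers $Z_i$ by at least $W_i$, and hence lowers $Z_i^2$ by at least $W_iZ_i$. A collision raises $Z_i^2$ by at most $(r^2-1)W_iZ_i$. Each arrival adds at most $2A$ to $Z_i$, and $AS_o/N\le\delta$. Thus
$$E[Z_i(t+1)^2-Z_i(t)^2\mid\text{past}]\le Z_i\big(r^2\min(1,G)-\tfrac12\big)+CA.\tag{5}$$
Also, the expected upward movement of $Z_i$ in one slot is at most $r$, and its expected downward movement is at most $1+A$.

### 3.3 Coupling Analysis

Write $Z=\sum_iZ_i$ and $Q=\sum_iQ_i\le Z/A$. Sum (5) over $T$ slots, and use the movement bounds to replace $Z_i(t)$ by $Z_i(0)$. By (4), the expected change of $\sum_iZ_i^2$ is at most
$$Z(0)\big(-T/2+r^2\delta T+r^2\delta^{-3}E[S(T)]\big)+N^9.$$
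Bound $Z(T)$ by $Z(0)$ plus its total upward movement. The expected change of $QZ$ is then at most
$$Z(0)\big(S_oT-E[S(T)]\big)+rNT\,Q(0)+N^9.$$

For $V=\sum_iZ_i^2+r^2\delta^{-3}QZ$, the terms in $E[S(T)]$ cancel. Since $\delta^{-3}S_o\le\delta^2$ and $\delta^{-3}N/A=\delta$,
$$E[V(T)]-V(0)\le-TZ(0)/4+N^{10}.$$
We apply the Foster–Lyapunov criterion [12, Chs. 11 and 14] to the chain sampled every $T$ slots. It states that if $V,f\ge0$, the drift of $V$ is at most $b-f$, and $f$ has finite sublevel sets, then an irreducible chain is positive recurrent with $E[f]\le b$. Hence $E[Z]\le4N^7$ and $E[Q]\le N^6$. Together with (3), this proves part (a), given Observation 1.

## 4. Effects of Long Queues

We now prove Observation 1. We show that the attempt rate at stage $j$ decays exponentially in $j$, so that nearly all attempts occur in the first $K^7$ stages.

### 4.1 The Invariant

Truncating the initial queues at $t_1$ packets does not affect the first $t_1$ slots. We may therefore assume that initially $H(\ell)\le11\delta$ for all $\ell\ge1$. All time intervals below lie in $[0,T]$.

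Call the initial HOL packets *original*. Their total attempt rate cannot increase, so it stays at most $\delta^2$. The other packets are *released* as follows. Packets arriving at an empty node are released at once. At the end of a slot in which a node succeeds, all its unreleased packets are released as one batch.

Let $Y_i$ count the packets released at node $i$ since it was last empty, or since time 0. Thus $Y_i=0$ exactly when the node is empty or is serving an original packet. The value of $Y_i$ changes only when the node empties or starts a packet at stage 0.

A *weight* is a function $\omega$ of $Y_i$ with values in $[0,1]$ and $\omega(0)=0$. We use the following weighted quantities.

- $n_j(\omega)$ is the total weight at stages at most $j$.
- $G_j(\omega)$ and $G_{>j}(\omega)$ are the attempt rates at stage $j$ and above stage $j$.
- $A_j$, $U_j$ and $F_j$ count, in one slot, the attempts at stage $j$, the collisions at stage $j$, and the successes above stage $j$.

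Write $U_j(I)$ for the sum of $U_j$ over an interval $I$, and similarly for the other counts. If no weight is specified, it is $\mathbf 1\{Y\ge1\}$. With $v_t$ the change in total weight during slot $t$,
$$n_j(t+1)-n_j(t)=F_j-U_j+v_t.\tag{6}$$

Set
$$\Lambda=\ln^2N,\quad \gamma=K^{-6},\quad \kappa=K^{-2},\quad \mu=K^{-20},\quad g=K^{-20\alpha},\quad \delta_1=\sqrt\delta,$$
$$\Delta=\lceil K^2\rceil,\quad k_0=3\Delta,\quad h=\lceil\alpha\gamma^{-1}\ln K\rceil,\quad J=\lceil3\log_rN\rceil.$$
Note that $\delta_1\le g^2$. We repeatedly use that fixed powers of $K$, $\Lambda$ and $e^{\gamma j}$ are $w_j^{o(1)}$, uniformly in $j\ge\Delta$.

For $1\le k\le2J$, put $\gamma_k=\gamma k^\kappa=(1+o(1))\gamma$ and
$$b_k=K^{30}e^{-\gamma_kk},\quad u_k=(1+\kappa/2)\gamma_kb_k,\quad u_k'=K^{-3}\gamma u_k,\quad q_k=\max(1,\delta_1/b_k).$$
Since $b_{k+1}\le b_ke^{-(1+\kappa)\gamma_k}$,
$$u_k\le(1-\kappa/3)(b_k-b_{k+1}).\tag{7}$$

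Our weights are
$$\beta_k(Y)=\min(1,Y/q_k),\qquad \omega_k=\beta_k-\beta_{k+1},\qquad \chi_k(Y)=\mathbf 1\{1\le Y<q_{k+1}\}.$$
They satisfy $\omega_k\le2\gamma\beta_k$ and $\omega_k\le\chi_k$. Let $h_1$ be the last index with $b_{h_1}\ge\delta_1$. Then $\alpha h/2\le h_1\le K^7$, and $\omega_k=0$ for $k<h_1$.

With $\gamma'=(1-3\epsilon)\gamma$, the invariant is
$$G_{k+\Delta}(\beta_k)\le u_k\qquad(\Delta\le k\le J),\tag{8}$$
$$G_j(\omega_k)\le u_k'(1-\gamma')^{j-k-\Delta}\qquad(h_1\le k\le J,\ \ k+\Delta\le j\le J+\Delta).\tag{9}$$
All weights vanish at time 0. Let $\tau$ be the first time at which (8) or (9) fails, or $T$ if there is no earlier failure. We will show that both inequalities hold at $\tau$, except on an event of probability $O(N^{-10})$.

### 4.2 Random Fluctuations

We work outside the exceptional events of the following estimates. Each estimate fails with probability smaller than every fixed power of $1/N$, and we use only polynomially many instances.

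**Ages.** Give each node an independent clock for each stage $j$, ringing with probability $1/w_j$ per slot, also at negative times. A node transmits when the clock of its current stage rings.

Go backward from time $t$ to a ring of clock $j$, then further back to a ring of clock $j-1$, and so on to clock 0. The distance covered bounds the time that a packet now at stage $j$ has spent at the HOL since time 0. It is a sum of independent geometric variables with means $w_j,\dots,w_0$.

Divide this distance by $w_j$, and let $a_i(t)$ be the maximum of these ratios over $j\le J$ and of 1. The $a_i(t)$ are independent across nodes, and $E[e^{a_i/C}]\le C\ln N$. Chernoff's bound gives
$$\text{HOL age}\le a_i(t)W_i,\qquad a_i(t)\le\Lambda,\qquad \sum_ia_i(t)\le CKN.\tag{10}$$

**Counts.** If $\zeta_t$ is adapted, and either lies in $[0,1]$ or is conditionally Poisson, the exponential supermartingale bound gives
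$$\sum_I\zeta_t\le2\sum_IE[\zeta_t\mid\text{past}]+\Lambda.\tag{11}$$
A packet starts service only after a success or an arrival. Hence at most $1.5|I|+\Lambda$ packets start in $I$. By (10), $n_j\le3\Lambda w_j$ for all $j$, and so $G\le\Lambda^2$.

We may therefore also assume that no slot has more than $\Lambda^3$ attempts and arrivals. Consider any sequence whose terms are bounded in absolute value by the number of attempts and arrivals in their slot. By truncation and Azuma's inequality, its sum over $I$ is within $\Lambda^5\sqrt{|I|}$ of the sum of its conditional means.

An attempt at stage $j$ succeeds with probability $y+O(1/w_j)$. For each of our weights and $\Delta\le j\le J+\Delta$, it follows that
$$\Big|\sum_I(A_j-G_j)\Big|,\ \ \Big|\sum_I\big(U_j-(1-y)G_j\big)\Big|,\ \ \Big|\sum_I(F_j-yG_{>j})\Big|\ \le\ w_j^{-0.45}(|I|+w_j).\tag{12}$$

**Observation 4:** Fix one of our weights, and let $\Delta\le k<j\le J+\Delta$ and $u,B\ge0$. If $U_k(I)\le u|I|+B$ for all $I\subset[0,t)$, then
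$$G_j(t)\le u+B/w_j+w_k^{-0.4}.$$

*Proof.* Define $(\mathcal K_lf)(t)=\sum_{s<t}w_l^{-1}(1-w_l^{-1})^{t-1-s}f_s$. By summation by parts, a bound $\sum_If\le u|I|+B$ on all intervals implies $\mathcal K_lf\le u+B/w_l$.

Conservation at stage $l$ gives $G_l=\mathcal K_l(U_{l-1}-A_l+G_l)$. By (12), $G_{k+1}\le\mathcal K_{k+1}U_k+Cw_k^{-0.45}$. Since $U_{l-1}\le A_{l-1}$, also $G_l\le\mathcal K_lG_{l-1}+Cw_l^{-0.45}$. The operators are positive, commute, and have norm at most one. Iterate, and apply $\mathcal K_j$ to $U_k$ first. ∎

For the unit weight, (10) gives $U_k(I)\le1.5(|I|+\Lambda w_k)+\Lambda$. Observation 4 with $j=k+\Delta$ therefore yields
$$G_j\le2\quad(j\ge2\Delta),\qquad n_j\le Cw_j\quad(j\ge k_0).\tag{13}$$
In particular, (8) holds for $k\le4\Delta$.

### 4.3 Consequences of the Invariant

Put $b_k'=u_k'/((1-4\epsilon)\gamma)$. Before $\tau$, for $4\Delta<k\le J$,
$$G_{>k}(\beta_k)\le b_k,\qquad n_k(\beta_k)\le b_kw_k,\qquad G_{>k}(\omega_k)\le b_k'.\tag{14}$$

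For the first bound, use $\beta_k\le\beta_{j-\Delta}+\sum_{k\le l<j-\Delta}\omega_l$ at stage $j$. Stages above $J+\Delta$ contribute at most $1/N$. By (7)–(9), the total is at most
$$(1-\kappa/3)b_{k-\Delta}+2K^{-3}b_k+1/N\le b_k,$$
because $b_{k-\Delta}/b_k=1+O(K^{-4})$. The second bound follows from (8) and (13). For the third, the stages between $k$ and $k+\Delta$ contribute at most $3\gamma\Delta u_k=o(b_k')$, and the higher ones at most $u_k'/\gamma'+1/N$.

The same decomposition of the unit weight gives, before $\tau$,
$$G_j\le K^{31}e^{-\gamma j/2}\qquad(2\Delta\le j\le J+\Delta).\tag{15}$$

**Observation 5:** For $I\subset[0,\tau)$ and each $q=q_k$, the sizes $P$ of the batches released in $I$ satisfy
$$\sum\min(P,q)\le C\delta|I|+Cq\Lambda.$$

*Proof.* Split each batch into four kinds of packets, and bound their contributions separately.

*Packets present initially.* Nodes with $W_i(0)\le q$ contribute at most $2qH(q)$ in total. The others contribute at most $2H(q)$ per slot in conditional mean. Apply (11) after dividing by $q$.

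*Packets released in their arrival slot.* There are at most $2S_o|I|+\Lambda$ of these.

*Other packets released from a window below $N^{1/3}$.* By (10), these arrived within the previous $\sqrt N$ slots, at a nonempty node with window below $N^{1/3}$. There are at most $CN^{1/3}$ such nodes at any time. By (11), the contribution is at most $CN^{-2/3}(|I|+\sqrt N)+\Lambda$.

*Other packets released from larger windows.* Let $P_i$ count the unreleased packets at node $i$ that arrived after time 0. By (11), it suffices to prove $\sum P_i/W_i\le\delta$, summed over nodes with $W_i\ge N^{1/3}$.

If the HOL packet is not original, (10) and (11) give $P_i\le2S_oa_iW_i/N+\Lambda$. By (15), these nodes have total attempt rate at most $\Lambda^{-2}$. They contribute at most $CKS_o+\Lambda^{-1}$.

For an original packet, consider the window $\widetilde W_i(t)$ it would have if all its attempts collided. This depends only on the clocks, and $t\le a_i(t)\widetilde W_i(t)$. Given the clocks, the contribution of these nodes is bounded by a sum of independent Poisson variables with coefficients at most $N^{-1/3}$ and total mean at most $CKS_o$. By Chernoff's bound, outside one more exceptional event it is at most $CKS_o+\Lambda N^{-1/3}$. Both contributions are $o(\delta)$. ∎

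Next we bound the idle probability from below. Put
$$R_j=g+\sum_i\frac1{w_j+W_i},$$
where the sum includes the original packets.

**Observation 6:** There are numbers $O_t\in[0,w_h]$ such that, for $t<\tau$, the corrected idle probability $z_t=y_t+O_{t+1}-O_t$ satisfies
$$(1-2\epsilon)\gamma\le z_t\le1,\qquad\text{and}\qquad z_t\ge10\gamma\ \text{ whenever }R_h(t)\le3g.$$

*Proof.* By (1) and (2), $w_j$ times the drift of $R_j$ is at most
$$yR_j-(1-y)(R_{j-1}-R_j)+\sum_i\frac{s_i}{w_{j-1}+W_i}+S_o.$$
The sum is at most $\min(CyR_j,1/w_{j-1})$. This step uses $r_0>1$.

Let $\Phi=\sum_{j=1}^hw_j\ln R_j$. Concavity of the logarithm and $hS_o\le g$ bound the drift of $\Phi$ by
$$y\big(h+C\ln(1/g)\big)-(1-y)\ln(R_0/R_h)+C.$$
Since $R_0\ge G/2\ge(1-y)/2$ and $R_h\ge g$, this is at most $(1+o(1))hy-\ln(1/R_h)+C$.

The oscillation of $\Phi$ is at most $CKw_h$. Its martingale part over $I$ is at most $(h/g)\Lambda^5\sqrt{|I|}\le|I|+\Lambda^{11}$. Since $\beta_h$ is the unit weight, (14) gives $R_h\le K^{31-\alpha}$. Consequently, for $I\subset[0,\tau)$,
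$$\sum_Iy_t\ge\sum_I\phi_t-w_h,\qquad\text{where }\ \phi_t=\frac{1-\epsilon}h\ln\frac1{R_h(t)}.$$
Take $O_0=0$ and $O_{t+1}=(O_t+\phi_t-y_t)^+$. Then $O_t\le w_h$ and $\phi_t\le z_t\le\max(y_t,\phi_t)\le1$. The stated lower bounds follow from the choices of $h$, $\alpha$ and $g$. ∎

### 4.4 Flow Across a Stage

The next observation is the central step. Part (a) holds because a larger net flow into the low stages would overfill them. Part (b) adds a comparison. Nodes with few packets, if they accumulated, would take a substantial share of the attempts, and they do not have enough packets to do so.

**Observation 7:** Let $I\subset[0,\tau)$.

(a) For the weight $\beta_k$ with $4\Delta<k\le J$,
$$U_k(I)\le(1+\kappa/4)\gamma_kb_k|I|+Cb_kw_k.$$

(b) For the weight $\omega_k$ with $h_1\le k\le J$,
$$U_k(I)\le(1-\epsilon)u_k'|I|+Cb_kw_k.$$

*Proof.* Let $t_0$ be the first slot of $I$. Steps 1–3 treat both parts, with the following choices.

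| | weight | $b$ | $O_t,\ z_t$ | $a$ | $j_*$ |
|---|---|---|---|---|---|
| (a) | $\beta_k$ | $b_k$ | $0,\ y_t$ | $e^{\gamma_k}-1$ | $k_0+1$ |
| (b) | $\omega_k$ | $b_k'$ | as in Observation 6 | $(1+\epsilon)\gamma$ | $h+\Delta$ |

Let $\iota_t=\sum\min(1,P/q_k)$, summed over the batches released in slot $t$. For both weights, $v_t\le\iota_t$. By Observation 5,
$$\sum_I\iota_t\le C\delta_1b_k|I|+C\Lambda.$$

*Step 1: A linear recursion.* On vectors indexed by $-1,\dots,k$, define $(P_tx)_{-1}=x_{-1}$ and
$$(P_tx)_j=x_j-(1-y_t)\frac{x_j-x_{j-1}}{w_j}+y_t\sum_{l=j+1}^k\frac{x_l-x_{l-1}}{w_l}.$$
Since the windows increase with the stage, $P_t$ is a stochastic matrix.

A sequence whose interval sums are bounded in absolute value by $\theta|I|+B$ splits into terms bounded by $\theta$ and the increments of a sequence bounded by $B$. To see this, keep a running remainder and move it toward zero by up to $\theta$ after each step.

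Apply this to the errors in (6), using (12). For $k_0\le j\le k$ we obtain $\tilde n_j$ with $|\tilde n_j-n_j|\le w_j^{0.6}$. For $j>k_0$ it satisfies
$$\big|\tilde n_j(t+1)-(P_t\tilde n(t))_j-f_t\big|\le Cw_j^{-0.4},\qquad f_t=y_tG_{>k}(t)+v_t.\tag{16}$$
The net inflow $f_t$ is the same for every $j$.

*Step 2: Compensating for departures.* Put
$$e_t=\mu b_k+\iota_t,\qquad f_t'=f_t+b(O_{t+1}-O_t)\le bz_t+\iota_t.$$
Define $\Theta_{t_0}=2b_kw_k$ and $\Theta_{t+1}=(\Theta_t+e_t-f_t')^+$. Let
$$\mathcal B=\{t\in I:\Theta_{t+1}=0\}.$$
Outside $\mathcal B$, we have $f_t'=e_t+\Theta_t-\Theta_{t+1}$. On $\mathcal B$, we have $f'_t\le bz_t+\iota_t+\Theta_t-\Theta_{t+1}$. Summing, and using (6), (12) and (14), gives
$$U_k(I)\le b\sum_{t\in\mathcal B}z_t+2\mu b_k|I|+Cb_kw_k.\tag{17}$$

The compensated counts $\hat n_j=\tilde n_j+\Theta+bO$ satisfy $\hat n_j\ge-w_j^{0.6}$ and $\hat n_j(t_0)\ge b_kw_k$. By (16),
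$$\hat n_j(t+1)\ge(P_t\hat n(t))_j+e_t-Cw_j^{-0.4}\qquad(k_0<j\le k).\tag{18}$$

*Step 3: A lower bound on the compensated counts.* Let $\eta=a+C'a^2$, where $C'$ is a sufficiently large constant. Define $d_{t_0}=0$ and $d_{t+1}=(d_t+\eta-z_t)^+$, and put
$$\mathcal D=\{t\in I:d_{t+1}>0\}.$$
Each maximal run of $\mathcal D$ starts from $d=0$, so
$$\sum_{t\in\mathcal D}z_t\le\eta|\mathcal D|.\tag{19}$$

We show that $\mathcal B\subset\mathcal D$. Put $p_j=\mu b_k(1+a)^{k-j}$. In both parts, $p_j\ge K^{10}e^{-\gamma_kj}$ and $p_{j_*}\ge K^{10}/2$. In part (b), the latter uses $j_*/k\le3/\alpha$. We claim that, for $k_0\le j\le k$,
$$\hat n_j(t)\ge m_j(t):=a\sum_{l=k_0+1}^jw_lp_l-p_j(d_t+O_t)-w_{k_0}^{0.6}.\tag{20}$$

This holds at $t=t_0$, at $j=k_0$, and whenever $m_j\le-w_j^{0.6}$. For the induction step we may therefore assume $j>k_0$ and $m_j(t+1)>-w_j^{0.6}$. The quantity $d+O$ increases by at least $\eta-y_t\ge-1$ in slot $t$, so our assumption gives $d_t+O_t\le Caw_j$. Using $ap_l=p_{l-1}-p_l$,
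$$(P_tm(t))_j-m_j(t)\ge p_j(y_t-a)-p_k-\frac{ap_j(d_t+O_t)}{w_j}\ge p_j(y_t-a-Ca^2)-\mu b_k.$$
On the other hand, $m_j(t+1)-m_j(t)\le p_j(y_t-\eta)$. Since $w_j^{-0.4}\le a^2p_j$, inequality (18) completes the induction.

If $\Theta_{t+1}=d_{t+1}=0$, then (20) gives $n_{j_*}(t+1)\ge K^3w_{j_*}$, contrary to (13). Hence $\mathcal B\subset\mathcal D$.

In part (a), $\eta=(1+O(\gamma))\gamma_k$ and $\mu=o(\kappa\gamma)$, so (17) and (19) finish the proof. We continue with part (b). We may assume $|I|\ge w_k$, since otherwise (17) already suffices.

*Step 4: Comparing the two weights.* Let $\mathcal S$ be the set of $t\in I$ for which the average of $y$ exceeds $\rho$ on some subinterval of $I$ ending at $t$. Covering $\mathcal S$ from the right by disjoint such intervals gives
$$|\mathcal S|\le\rho^{-1}\sum_Iy_t.\tag{21}$$

Set $x_j=\mu\tilde n_j(\beta_k)-\hat n_j$. By (13), (14), (16) and (18),
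$$x_j(t_0)\le0,\qquad x_j\le Cw_j,\qquad x_j(s+1)\le(P_sx(s))_j+Cw_j^{-0.4}\quad(j>k_0).$$

Fix $t\in I\setminus\mathcal S$ and $k_0\le j\le k$, and regard the sequence $y$ as given. Start an auxiliary chain at $\xi_0=j$, with successive transition matrices $P_t,P_{t-1},\dots$. Stop it at the first step $\sigma$ at which $\xi_\sigma=k_0$, or $w_{\xi_\sigma}\le\sigma^{0.8}$, or $\sigma=t+1-t_0$. The chain moves down only one stage at a time. Iterating the inequality for $x$ up to $\sigma$ gives
$$x_j(t+1)\le C\big(w_{k_0}+E[\sigma^{0.8}]\big).$$

To bound $\sigma$, consider a test node that always has a packet and whose attempts in slot $s$ succeed with probability $y_s$. Delete it if it passes stage $k$. The matrices $P_s$ propagate the cumulative distribution of its stage. Hence $\Pr[\xi_u\ne-1]$ is the probability that this node, started at stage 0 at time $t+1-u$, is at a stage at most $j$ at time $t+1$.

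Put $c_0=(r-1)/r$. For $w\ge1$, identity (2) shows that one step of the test node from $W$ to $W'$ satisfies
$$E\Big[\frac1{w+W'}\Big]\le\frac1{w+W}\Big(1+\frac{ry_s}w-\frac{c_0}{w+W}\Big)\le\frac{1+2ry_s/w}{w+c_0+W}.$$
Iterating, for $u\le t+1-t_0$,
$$\Pr[\sigma\ge u]\le\frac{2w_j}{w_j+c_0u}\exp\Big(2r\sum_{v<u}\frac{y_{t-v}}{w_j+c_0v}\Big)\le C(1+u/w_j)^{-0.9}.$$
The last step uses summation by parts, $t\notin\mathcal S$, and $2r\rho/c_0=0.1$. Thus $E[\sigma^{0.8}]\le Cw_j^{0.8}$.

Counts change by at most $\Lambda^3$ in one slot. At each time $t\in\mathcal B\setminus\mathcal S$, we conclude that
$$\mu n_j(\beta_k)\le n_j(\omega_k)+C(w_{k_0}+w_j^{0.8})+b_k'w_h\qquad(0\le j\le k).\tag{22}$$
For $j<k_0$ this is immediate from (13).

Write $R(\omega)=\sum_i\omega(Y_i)/(w_h+W_i)$. Equivalently,
$$R(\omega)=\sum_jn_j(\omega)\Big(\frac1{w_h+w_j}-\frac1{w_h+w_{j+1}}\Big).$$
For $\beta_k$, the terms with $j>k$ total at most $2b_k\le4\delta_1$, by (14). Therefore (22) gives
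$$\mu R(\beta_k)\le R(\chi_k)+C\delta_1.$$
Let $\mathcal E=\{t\in I:R(\chi_k)>\mu g\}$. The unit weight is at most $\beta_k+\chi_k$, and original packets contribute at most $\delta^2$ to $R_h$. Hence $R_h\le3g$ on $\mathcal B\setminus(\mathcal S\cup\mathcal E)$. By Observation 6,
$$z_t\ge10\gamma\qquad\text{for }t\in\mathcal B\setminus(\mathcal S\cup\mathcal E).\tag{23}$$

*Step 5: The set $\mathcal E$ is small.* Count the packets that make an attempt in $I$ at a stage at most $k$ while $\chi_k(Y_i)=1$.

If such a packet was released before $I$, its node either is at a stage at most $k$ at time $t_0$ or succeeds from above $k$ during $I$. At time $t_0$ that node holds at most $Y_i\le q_{k+1}\beta_k(Y_i)$ released packets. By (12) and (14), there are at most $3q_{k+1}b_k|I|\le C\delta_1|I|$ such packets. Those released during $I$ belong to batches smaller than $q_{k+1}$, so Observation 5 bounds their number by $C\delta_1|I|$ as well.

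A packet attempts at most once at each stage. By (12), $\sum_IG_j(\chi_k)\le C\delta_1|I|$ for $\Delta\le j\le h_1$. The stages below $\Delta$ contribute at most $3\Lambda w_\Delta/w_h$ to $R(\chi_k)$. The stages above $h_1$ contribute at most $b_{h_1}\le2\delta_1$. Thus
$$\sum_IR(\chi_k)\le CK^7\delta_1|I|,$$
and so $|\mathcal E|=o(|I|)$.

*Step 6: Counting.* We have $\eta\le(1+2\epsilon)\gamma$. If $|\mathcal D|\le(1-\rho/8)|I|$, then (19) gives
$$\sum_{t\in\mathcal B}z_t\le(1-10\epsilon)\gamma|I|.\tag{24}$$

Otherwise $\sum_Iy_t\le(\rho/8+\eta)|I|+w_h$, so (21) gives $|\mathcal S|\le(1/8+o(1))|I|$. By (19), at most $0.11|I|$ slots of $\mathcal D$ have $z_t\ge10\gamma$. It follows from (23) that $|\mathcal D\setminus\mathcal B|\ge|I|/2$. Each of these slots has $z_t\ge\gamma/2$. Subtracting them from (19) proves (24) again.

Finally, $\mu b_k=o(u_k')$. Substituting (24) into (17) proves part (b). ∎

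### 4.5 Closing the Invariant

Apply Observation 4 to the two bounds of Observation 7. The additional terms $Cb_kr^{-\Delta}+w_k^{-0.4}$ are $o(\mu b_k)$. This proves (8) at time $\tau$, and also (9) for $j=k+\Delta$.

For the higher stages in (9), let $\bar G$ be the stated bound at stage $j$, which holds before $\tau$. Observation 6 and (12) give, for the weight $\omega_k$,
$$U_j(I)\le\bar G\big[(1-(1-2\epsilon)\gamma)|I|+w_h\big]+w_j^{-0.45}(|I|+w_j).$$
Observation 4 then gives $G_{j+1}(\omega_k)\le(1-\gamma')\bar G$ at time $\tau$.

The invariant therefore holds up to $T$ with probability $1-O(N^{-10})$. On this event, (15) shows that non-original packets above stage $K^7$ have attempt rate $o(\delta^2)$. Off this event we use $G\le N$. Original packets contribute at most $\delta^2$ per slot.

Every other attempt is one of the first $K^7+1$ attempts of a packet that started after time 0. The expected number of such packets before $t_1$ is at most $E[S(t_1)]+S_ot_1$. Adding these contributions proves Observation 1. ∎

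## 5. Starvation

We now prove part (b). Positive recurrence requires $S_o\le1$, so assume $C_2\ln K/K\le S_o\le1$.

Put $\Gamma=2\ln K$, and call a slot *jammed* if $G\ge\Gamma$. By (1), a jammed slot has success probability $o(S_o)$. Let $\nu$ be the fraction of empty nodes, let $\epsilon_0=(r-1)/(2r)$, and define
$$\mathcal O=\{\nu\ge\epsilon_0,\ G<\Gamma\}.$$

### 5.1 Jams Started by Arrivals

**Observation 8:** From any state, the expected time spent in $\mathcal O$ during the first $\lceil\sqrt N\rceil$ slots is at most $N^{o(1)}$.

*Proof.* At most one node empties per slot, so we may assume $\nu(0)\ge\epsilon_0/2$. Except with exponentially small probability, fewer than $\epsilon_0N/4$ packets arrive in this period, and then $\nu\ge\epsilon_0/4$ throughout.

We describe a trial starting from any state with $\nu\ge\epsilon_0/4$. Choose two disjoint sets of $\lfloor\epsilon_0N/8\rfloor$ empty nodes. Put $m=\lceil K/4\rceil$ and $t_0=4^{m+1}\le\sqrt{\ln N}$.

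For the first packet at each chosen node, consider the window it would have if all its attempts collided. These virtual windows are independent across nodes, and have mean $r_0+(r-1)u$ at age $u$. For $\ell\ge r_0$, the $(t,\ell)$-*cohort* consists of the first packets that arrive in $[t-2\ell,t-\ell)$ and have virtual window at most $4r\ell$ at time $t$. By Markov's inequality, each first packet arriving in that interval belongs to the cohort with probability at least $1/2$. Each member that has not departed contributes at least $1/(4r\ell)$ to $G(t)$.

Let $\Gamma'=\lceil20r\Gamma\rceil$. Call the trial *lucky* if, in each of its first $t_0$ slots, exactly $\Gamma'$ nodes of the first set receive their first packet. This has probability at least
$$\big(S_o/(C\Gamma')\big)^{\Gamma't_0}=N^{-o(1)}.$$
Condition on this event. Take $\ell=t_0/4$. With probability $1-o(1)$, the $(t,\ell)$-cohort has at least $\Gamma'\ell/4$ members for every $t\in[t_0/2,t_0]$. At most $2\ell$ of them can have departed, so all these slots are jammed.

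For $t>t_0$, take $m$ consecutive powers of two as values of $\ell$, the largest lying in $(t/8,t/4]$. The corresponding cohorts are disjoint, and each $\ell\ge\sqrt t/2$. For a constant $\theta>0$, Chernoff bounds show that each of the following fails with probability at most $e^{-S_o\ell/C}$:

- The cohort has at least $2\theta S_o\ell$ members from the second set.
- At most $\theta S_o\ell$ successes occur in the jammed slots of $[t-2\ell,t)$.

If these statements hold and all slots in $[t/2,t)$ are jammed, then $G(t)\ge m\theta S_o/(4r)\ge\Gamma$, provided $C_2$ is large. Thus the jam first ends at $t$ with probability at most $2me^{-S_o\sqrt t/C}$. These bounds sum to $o(1)$ over $t>t_0$, even after multiplication by $t$.

Abandon the trial at $t_0$ if it is not lucky or if some slot in $[t_0/2,t_0]$ is not jammed. Otherwise abandon it at the first later slot that is not jammed. After abandoning a trial, start another.

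Each trial lasts to the end of the period with probability at least $N^{-o(1)}$. Its duration, counted only if it is abandoned, has mean at most $t_0+1$. The expected number of trials is $N^{o(1)}$, and the final trial has at most $t_0$ unjammed slots. ∎

### 5.2 A Second-Moment Balance

Suppose the network is non-starved, and consider it in steady state. By (3), $W=\sum_iW_i$ has finite mean. Write $c=1-y$.

The drift of $\sum_iW_i^2$ is at least
$$\sum_i(r^2c_i-1)W_i\ge(r^2c-1)W-r^2N.$$
The drift of $W$ is at most $N(1-\nu)(rc-1)+2r_0$. The increment of $W$ has conditional second moment at most $C(W+N^2)$. Hence the drift of
$$V'=\sum_iW_i^2-\frac r{2N}W^2$$
is at least
$$W\big[r-1-r\nu(1-rc)\big]-C(W/N+N).$$

Since $E[W]<\infty$, the increment of $V'$ is integrable. It has mean zero by stationarity, as one sees by truncating $V'$ and using dominated convergence. The bracket is at least $(r-1)/2$ outside $\mathcal O$, and is always at least $-1$. Therefore
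$$\frac{r-1}2E[W]\le rE[W\mathbf 1_{\mathcal O}]+C\big(E[W]/N+N\big).$$

The expected upward movement of $W$ is at most $CN$ per slot. Averaging over $\lceil\sqrt N\rceil$ slots and applying Observation 8 to each initial state gives
$$E[W\mathbf 1_{\mathcal O}]\le o(1)E[W]+CN^{3/2}.$$
It follows that
$$E[W]\le CN^{3/2}.\tag{25}$$

On the other hand, the stationary throughput equals $S_o$. Since $\epsilon_0<1/2$,
$$S_o\le\Pr[\nu<1/2]+\Pr[\mathcal O]+o(S_o).$$
Observation 8 gives $\Pr[\mathcal O]=o(S_o)$. The mean number of nonempty nodes is thus at least $S_oN/4$. The mean attempt rate at stage $j$ is at most $\min(S_o,N/w_j)$, so $E[G]\le C\ln N$. By Cauchy–Schwarz,
$$E[W]\ge\frac{(S_oN/4)^2}{E[G]}\ge N^{2-o(1)}.$$
This contradicts (25). The network is therefore not non-starved, and by (3) it does not have bounded mean delay. This proves part (b). ∎

## 6. Conclusions

Let $S_{SBMD}(N)$ be the supremum of the loads up to which the real system has bounded mean delay. With equal-rate Poisson arrivals, fixed $r>1$ and $r_0>1$, and large $N$, we have proved
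$$(\ln\ln N)^{-C_1}\le S_{SBMD}(N)\le C_2\,\frac{\ln\ln\ln N}{\ln\ln N}.$$
The same bounds hold for non-starvation. The proxy system's constant limit is thus not attained for any fixed $r>1$ and $r_0>1$, but the loss is only doubly logarithmic in the size of the network.

The result is asymptotic. Our $C_1$ and $N_0$ are very large, so the theorem does not assess the proxy system at the network sizes simulated in [1]. We have not determined the exact exponent of $\ln\ln N$. The case $r_0=1$ also remains open here, because a single node can then keep the channel busy and the proof of Observation 6 fails.
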